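# DEPENDENCE OF MULTIPLIERS ON THE SPLITTING IN MULTIOBJECTIVE OPTIMIZATION WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For multiobjective problems constrained by $0\in G(x,y)+Q(x,y)$ with two set-valued mappings, the necessary conditions of Bao, Gupta, and Mordukhovich supply a multiplier for each *splitting* $w\in G(\bar x,\bar y)\cap(-Q(\bar x,\bar y))$. We study, in finite dimensions, how far these multipliers can be tied together.

For nondegenerate problems (no geometric constraint, smooth graphs, a qualification condition, and unique multipliers with positive weights), we characterize the functions $\zeta(w)$ that occur as Pareto weights near a relative interior splitting. Bilevel programs with convex lower-level costs produce exactly the continuous functions. Constraints built from maximal monotone operators and smooth submersions produce exactly the functions satisfying
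$$\|\zeta(w)-\zeta(w')\|^2\le\langle\sigma(w)-\sigma(w'),w-w'\rangle$$
for some $\sigma$; in one variable this is the Sobolev class $W^{1,2}$. If the operators are subdifferentials, the class consists of differences of convex functions. If they are polyhedral, it consists of constants.

Without smoothness of the graphs or uniqueness, we prove that the convexified multipliers of the monotone model have a $1/2$-Hölder selection near a relative interior splitting, under the qualification condition and a linear growth condition. Bilevel examples show that the exponent is optimal and that the growth condition cannot be dropped.

**Key Words:** Variational analysis, multiobjective optimization, equilibrium constraints, maximal monotone operators, set-valued variational inequalities, bilevel programming, selections of multipliers.

## 1 Introduction

This paper concerns the limits of possible improvements of necessary optimality conditions for *multiobjective optimization problems with equilibrium constraints* (MOECs) of the form
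$$\text{minimize } f(x,y)\quad\text{subject to}\quad (x,y)\in\Omega,\quad 0\in G(x,y)+Q(x,y).\tag{1}$$
Here $X,Y,W$ are Euclidean spaces, $T:=X\times Y$, and $f\colon T\to\mathbb R^n$ is of class $C^1$. The set $\Omega$ and the graphs of $G,Q\colon T\rightrightarrows W$ are closed, and minimization is in the weak Pareto sense.

The choice $Q(x,y)=N(y;\Xi)$, with $\Xi$ closed and convex, gives a *set-valued variational inequality*. The further choice
$$G(x,y)=\partial_y\varphi(x,y),\qquad Q(x,y)=N(y;\Xi)\tag{2}$$
gives the *bilevel program* whose lower level minimizes a finite convex function $\varphi(x,\cdot)$ over $\Xi$.

When both mappings are set-valued, a feasible point $\bar t=(\bar x,\bar y)$ may satisfy the equilibrium constraint in many ways. We call the elements of
$$K:=G(\bar t)\cap(-Q(\bar t))\tag{3}$$
its *splittings*. Bao, Gupta, and Mordukhovich (Ref. 1, Theorem 3.2) proved that, if $\bar t$ is locally optimal, then for *every* $w\in K$ there is a nonzero multiplier $(z^*,w^*,t_G^*,t_Q^*,t_\Omega^*)$ with
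$$\begin{gathered}z^*\in\mathbb R^n_+,\quad t_G^*\in D^*G(\bar t,w)(w^*),\quad t_Q^*\in D^*Q(\bar t,-w)(w^*),\quad t_\Omega^*\in N(\bar t;\Omega),\\ \nabla f(\bar t)^*z^*+t_G^*+t_Q^*+t_\Omega^*=0.\end{gathered}\tag{4}$$

The vector $z^*$ contains the *Pareto weights*. Neither the objectives nor the solution depend on $w$, so it is natural to try to choose the weights independently of $w$, or at least with a controlled dependence on it. Our aim is to find out how much of this is possible.

The answer depends on the structure of the constraint. We say that (1) is of *monotone type* if
$$G(t)=g(t)+A(a(t)),\qquad Q(t)=B(b(t)),\tag{5}$$
where $A,B\colon W\rightrightarrows W$ are maximal monotone, $g,a,b\colon T\to W$ are $C^1$, and $\nabla a(\bar t),\nabla b(\bar t)$ are surjective. This covers quasivariational inequalities over a smoothly translated convex set. It also covers lower-level costs that are sums of a $C^2$ function and a smoothly translated convex function.

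The problem is of *subdifferential type* if in addition $A$ and $B$ are subdifferentials of convex functions. It is of *polyhedral type* if their graphs are finite unions of convex polyhedra.

Call a mapping $\zeta$ on a convex set *monotonically dominated* if there is a mapping $\sigma$ on that set such that
$$\|\zeta(w)-\zeta(w')\|^2\le\langle\sigma(w)-\sigma(w'),w-w'\rangle\quad\text{for all }w,w'.\tag{6}$$
Call it *DC* if its components are differences of convex functions.

Our main result, Corollary 6.2, deals with problems that are nondegenerate (Definition 2.1) at a point of the relative interior $\operatorname{ri}K$. Near such a point, the possible normalized positive weight functions are exactly the following.

| Class of problems | Possible weight functions |
|---|---|
| bilevel programs (2) with jointly convex $\varphi$ | continuous |
| monotone type | monotonically dominated |
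| subdifferential type | DC |
| polyhedral type | constant |

Each line consists of a regularity statement and a matching construction. All the constructions have linear objectives and a globally Pareto optimal reference point.

For problems of monotone type with nonsmooth graphs and nonunique multipliers, Theorem 3.2 gives a local $1/2$-Hölder selection of the convexified multipliers on $\operatorname{ri}K$. It requires a qualification condition and linear growth. In Example 7.3, a bilevel program satisfying these assumptions has the unique weights
$$z_1^*=1-z_2^*=\frac12+\frac{w_2^3}{3\sqrt{w_1^2+w_2^4}},$$
so the square root cannot be replaced by a modulus of smaller order.

Necessary conditions for related multiobjective and set-valued models were developed in Refs. 2–4. The splitting is an *implicit variable* in the terminology of Benko and Mehlitz (Ref. 5), which is the closest subsequent work. That paper, like Refs. 6 and 7 for lower-level Lagrange multipliers, compares minimizers or stationarity systems with and without such variables. We know of no earlier description of the possible multipliers as functions of the splitting.

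Our methods draw on several known ideas:

- Monotone graphs are studied through their resolvents, following Minty and Rockafellar (Ref. 8); see Ref. 9 for recent work on smoothness of subdifferential graphs.
- Relative interior subgradients play the same special role as in the $\mathcal U$-Lagrangian theory (Ref. 10).
- The DC property reflects the concavity of second subderivatives in the subgradient (Ref. 11, Proposition 13.5).
- Subgradients of value functions are multipliers (see, e.g., Ref. 12).

Section 2 collects the tools, and Section 3 proves the positive results. Section 4 introduces a model problem, which is specified to set-valued variational inequalities in Section 5 and to bilevel programs in Section 6. Section 7 contains explicit examples.

All norms are Euclidean, $\mathbb B$ is the closed unit ball, and "co" denotes the convex hull. We put $e:=(1,\dots,1)\in\mathbb R^n$ and $\Delta:=\{z\in\mathbb R^n_+\mid\langle e,z\rangle=1\}$, and we write $\Delta_+$ for the elements of $\Delta$ with positive components. The letter $C$ denotes constants that may change from line to line.

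## 2 Preliminaries from Variational Analysis

We write $\widehat N$ and $N$ for the Fréchet and basic (limiting) normal cones, and $\widehat\partial$ and $\partial$ for the corresponding subdifferentials. The coderivative is
$$D^*G(t,w)(w^*):=\{t^*\mid(t^*,-w^*)\in N((t,w);\operatorname{gph}G)\}.$$

The following facts are from Ref. 11. In them $D$ is closed, $\Psi$ is $C^1$, and $\Psi(\bar u)\in D$.

**(T1)** If $\nabla\Psi(\bar u)$ is surjective, then $N(\bar u;\Psi^{-1}(D))=\nabla\Psi(\bar u)^*N(\Psi(\bar u);D)$ (Exercise 6.7).

**(T2)** If closed sets $D_k$ converge to $D$ in the Painlevé–Kuratowski sense and $d^*\in N(d;D)$, then along a subsequence there are $d_k\to d$ and $d_k^*\to d^*$ with $d_k^*\in\widehat N(d_k;D_k)$ (Exercise 6.18).

**(T3)** If $N(\Psi(\bar u);D)\cap\ker\nabla\Psi(\bar u)^*=\{0\}$, then there is $\kappa>0$ such that
$$\operatorname{dist}(u;\Psi^{-1}(D-p))\le\kappa\operatorname{dist}(\Psi(u)+p;D)$$
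for all $(u,p)$ near $(\bar u,0)$ (Example 9.44).

**(T4)** A locally Lipschitzian mapping $h$ satisfies $D^*h(u)(v^*)=\partial\langle v^*,h\rangle(u)$ (Proposition 9.24).

**(T5)** The resolvent $J_A:=(I+A)^{-1}$ of a maximal monotone operator is everywhere defined and nonexpansive. A continuous monotone mapping on a closed convex set becomes maximal monotone when the normal cone mapping of the set is added. A single-valued monotone mapping on an open set is locally bounded and almost everywhere continuous (Chapter 12).

**Definition 2.1 (qualification, growth, and nondegeneracy).** *Let $\bar t$ be feasible for (1). For $w\in K$, denote by $M(w)$ the set of solutions of (4) with $z^*\in\Delta$. Let $\bar w\in K$.*

*(i) The QUALIFICATION CONDITION holds at $\bar w$ if the only solution of (4) with $w=\bar w$ and $z^*=0$ is zero.*

*(ii) The GROWTH CONDITION holds at $\bar w$ if there is $c>0$ such that*
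$$\max_j\big(f_j(t)-f_j(\bar t)\big)\ge c\big(\|t-\bar t\|+\operatorname{dist}(w;K)\big)\tag{7}$$
*for all $(t,w)$ near $(\bar t,\bar w)$ with $t\in\Omega$ and $w\in G(t)\cap(-Q(t))$.*

*(iii) The problem is NONDEGENERATE at $\bar w$ if $\Omega=T$, the qualification condition holds at $\bar w$, the graphs of $G$ and $Q$ are $C^1$ submanifolds around $(\bar t,\bar w)$ and $(\bar t,-\bar w)$, and $M(w)$ is a singleton with $z^*\in\Delta_+$ for all $w\in K$ near $\bar w$. The mapping $w\mapsto z^*$ is then called the WEIGHT FUNCTION.*

Condition (i) implies the qualification condition of Theorem 3.3 in Ref. 1. Condition (ii) is a local weak sharp minimum property, in the sense of Ref. 13, in the variables $(t,w)$.

The solutions of (4) form a cone that depends on $w$ with closed graph. Normalizing and passing to the limit therefore shows that (i) persists at nearby splittings and makes $M$ bounded near $\bar w$. In particular, *the weight function is continuous near $\bar w$*. If $\bar t$ is locally optimal, then (i) and the theorem of Ref. 1 give $M(\bar w)\ne\emptyset$.

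**Remark 2.2 (monotone domination in one variable).** On a compact interval, (6) is equivalent to $\zeta\in W^{1,2}$. If $\zeta\in W^{1,2}$, take $\sigma(w)=\int^w\|\zeta'\|^2$ and apply the Cauchy–Schwarz inequality. Conversely, (6) bounds the sums $\sum_i\|\zeta(w_{i+1})-\zeta(w_i)\|^2/(w_{i+1}-w_i)$ over all partitions by the total increment of $\sigma$. This is F. Riesz's criterion for membership in $W^{1,2}$.

## 3 Selection of Multipliers for MOECs of Monotone Type

In this section (1) is of monotone type. After translating the variables and the operators, we may assume that $\bar t=0$ and that $f,g,a,b$ vanish at $0$. Then $K=A(0)\cap(-B(0))$ is closed and convex. Let $L$ be the subspace parallel to its affine hull, let $P$ be the orthogonal projection onto $L$, and put
$$K_r:=\{w\in K\mid w+r(\mathbb B\cap L)\subset K\},\qquad r>0.$$
By (T1), the two coderivative inclusions in (4) mean that
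$$\begin{aligned}t_G^*&=\nabla g(0)^*w^*+\nabla a(0)^*a^*,&(a^*,-w^*)&\in N((0,w);\operatorname{gph}A),\\ t_Q^*&=\nabla b(0)^*b^*,&(b^*,-w^*)&\in N((0,-w);\operatorname{gph}B),\end{aligned}\tag{8}$$
where $a^*$ and $b^*$ are uniquely determined by the multiplier.

We first record an elementary consequence of monotonicity. It applies equally to $B$ and $-K$.

**Lemma 3.1 (resolvent estimates).** *For $w,w'\in K_r$ and $p\in W$ one has*
$$\begin{gathered}\|PJ_A(w+p)\|\le\|p\|^2/(4r),\\ \|J_A(w+p)-J_A(w'+p)\|^2\le\langle PJ_A(w+p)-PJ_A(w'+p),w-w'\rangle.\end{gathered}\tag{9}$$
*Consequently, for each $d\in\operatorname{gph}A-(0,w)$ there is $d'\in\operatorname{gph}A-(0,w')$ with*
$$\|d-d'\|\le(2\|w-w'\|/r)^{1/2}\|d\|.\tag{10}$$

**Proof.** Put $\alpha:=J_A(w+p)$ and $\alpha':=J_A(w'+p)$. We have $w+p-\alpha\in A(\alpha)$, and $w+l\in A(0)$ for all $l\in r(\mathbb B\cap L)$. Monotonicity gives
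$$\langle\alpha,l\rangle\le\langle\alpha,p\rangle-\|\alpha\|^2\le\|p\|^2/4,$$
which proves the first estimate. The second follows from monotonicity between $\alpha$ and $\alpha'$, since $w-w'\in L$.

Each $d\in\operatorname{gph}A-(0,w)$ has the form $(\alpha,p-\alpha)$ for some $p$, and $\|p\|^2\le2\|d\|^2$. For $d':=(\alpha',p-\alpha')$, (9) gives
$$\|d-d'\|^2=2\|\alpha-\alpha'\|^2\le\|p\|^2\|w-w'\|/r.\qquad\triangle$$

Estimate (10) compares the graphs but not their basic normal cones, which enter (4). We pass to multipliers through a family of value functions, and this is where the growth condition is needed.

**Theorem 3.2 (Hölder selection of multipliers).** *Let (1) be of monotone type, and let the qualification and growth conditions hold at $\bar w\in\operatorname{ri}K$. Then there are a neighborhood $O$ of $\bar w$ in $K$ and a constant $C$ with the following properties.*

*(i) There is a selection $m(w)\in\operatorname{co}M(w)$ on $O$ such that*
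$$\|m(w)-m(w')\|\le C\|w-w'\|^{1/2}\quad\text{for all }w,w'\in O.$$

*(ii) If $M(w)=\{m\}$ for some $w\in O$, then $\operatorname{dist}(m;M(w'))\le C\|w-w'\|^{1/2}$ for all $w'\in O$.*

**Proof.** *Step 1: reformulation.* For $u=(t,v)\in T\times W$ put
$$\Psi(u):=(t,\ a(t),\ v-g(t),\ b(t),\ -v),\qquad E:=\nabla\Psi(0),\qquad F:=\nabla f(0),$$
$$D_w:=\Omega\times(\operatorname{gph}A-(0,w))\times(\operatorname{gph}B+(0,w)).$$
Then $\Psi(t,v)\in D_w$ means that $t\in\Omega$ and $w+v\in G(t)\cap(-Q(t))$. Moreover, $D_{w+l}=D_w-E(0,l)$ and $\Psi(t,v+l)=\Psi(t,v)+E(0,l)$. Define
$$M_0(w):=\{(z^*,d^*)\in\Delta\times N(0;D_w)\mid(F^*z^*,0)+E^*d^*=0\}.\tag{11}$$
The equation in (11) forces $d^*$ to have the form $(t_\Omega^*,a^*,-w^*,b^*,-w^*)$. By (8), $M(w)$ is the image of $M_0(w)$ under a linear mapping independent of $w$. It therefore suffices to prove the theorem for $M_0$.

The qualification condition says that $N(0;D_{\bar w})\cap\ker E^*=\{0\}$. Choose $r>0$ and a small compact neighborhood $O\subset K_{2r}$ of $\bar w$ in $K$. We may assume that the qualification condition and (7) hold at all points of $O$, with the same $c$. By (T3) and the translation identities above, we may also assume that
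$$\operatorname{dist}(u;\Psi^{-1}(D_w-p))\le\kappa\operatorname{dist}(\Psi(u)+p;D_w)\tag{12}$$
for all $w\in O$ and all small $u,p$.

*Step 2: simultaneous rescaling.* Since $0\in D_w$, a point of $\tau^{-1}D_w$ nearest to $d$ has norm at most $2\|d\|$. Hence (10) gives, for $\tau>0$ and $w,w'\in K_r$,
$$|\operatorname{dist}(d;\tau^{-1}D_w)-\operatorname{dist}(d;\tau^{-1}D_{w'})|\le(8\|w-w'\|/r)^{1/2}\|d\|.\tag{13}$$
Apply the Arzelà–Ascoli theorem to these distance functions of $(w,d)$. It yields one sequence $\tau_k\downarrow0$ such that $\tau_k^{-1}D_w$ converges to a closed set $Z_w\ni0$ for every $w\in O$. These sets have the following properties.

- (a) $\operatorname{dist}(d;Z_{w'})\le C\|w-w'\|^{1/2}\|d\|$ for $d\in Z_w$.
- (b) $Z_w+E(0,l)=Z_w$ for $l\in L$.
- (c) $\widehat N(d;Z_w)\subset N(0;D_w)$ for $d\in Z_w$.
- (d) For all $u,p$ there is $u'$ with $Eu'+p\in Z_w$ and $\|u'-u\|\le\kappa\operatorname{dist}(Eu+p;Z_w)$.
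- (e) If $E(t,v)\in Z_w$, then $\max_j(Ft)_j\ge c(\|t\|+\operatorname{dist}(v;L))$.

Property (a) follows from (13). So does (b), because $\tau_k^{-1}D_w-E(0,l)=\tau_k^{-1}D_{w+\tau_kl}$. Property (c) follows from (T2), because $\widehat N(d_k;\tau_k^{-1}D_w)=\widehat N(\tau_kd_k;D_w)$ and $\tau_kd_k\to0$.

For (d), apply (12) to $(\tau_ku,\tau_kp)$. This gives $u_k$ with
$$\Psi(\tau_ku_k)+\tau_kp\in D_w,\qquad\limsup_k\|u_k-u\|\le\kappa\operatorname{dist}(Eu+p;Z_w).$$
Any cluster point of $(u_k)$ serves as $u'$.

If $p=0$ and $Eu\in Z_w$, then $u_k=(t_k,v_k)$ tends to $u$. Apply (7) at $(\tau_kt_k,w+\tau_kv_k)$ and use $\operatorname{dist}(w+\tau_kv_k;K)\ge\tau_k\operatorname{dist}(v_k;L)$. Dividing by $\tau_k$ and passing to the limit proves (e).

*Step 3: value functions.* For $\pi=(q,p)$ define
$$V_w(\pi):=\inf\{\max_j(Ft+q)_j\mid u=(t,v),\ Eu+p\in Z_w\}.$$
By (b) we may restrict $v$ to $L^\perp$. By (d), such a feasible $u$ lies within $\kappa\|p\|$ of a point feasible for $p=0$. Hence, by (e), its cost is at least $c\|u\|-C\|\pi\|$. On the other hand, (d) with $u=0$ gives $V_w(\pi)\le C\|\pi\|$.

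Thus $V_w$ is finite, $V_w(0)=0$, and the infimum is attained at some $u$ with $\|u\|\le C\|\pi\|$. Property (d) shows that $V_w$ is Lipschitz continuous. Applying (a) and (d) to such a minimizer, and then interchanging $w$ and $w'$, we get
$$|V_w(\pi)-V_{w'}(\pi)|\le C\|w-w'\|^{1/2}\|\pi\|.\tag{14}$$

We claim that
$$\widehat\partial V_w(\pi)\subset M_0(w)\quad\text{for all }\pi.\tag{15}$$
Let $(z^*,d^*)\in\widehat\partial V_w(q,p)$. The function $V_w$ is nondecreasing in $q$ and satisfies $V_w(q+se,p)=V_w(q,p)+s$, so $z^*\in\Delta$. A change of variables gives $V_w(q+Ft,p+Eu)=V_w(q,p)$ for all $u=(t,v)$, which yields the equation in (11).

Finally, let $u_0$ be a minimizer and put $d_0:=Eu_0+p$. Then $V_w(q,p+d-d_0)\le V_w(q,p)$ for all $d\in Z_w$. Hence $d^*\in\widehat N(d_0;Z_w)$, and (c) completes the proof of (15).

*Step 4: selection.* Fix a smooth compactly supported probability density $\nu$ and set
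$$m(w):=\int\nabla V_w(\pi)\,\nu(\pi)\,d\pi=-\int V_w(\pi)\,\nabla\nu(\pi)\,d\pi.$$
By Rademacher's theorem, (15), and compactness of $M_0(w)$, the first integral belongs to $\operatorname{co}M_0(w)$. By (14), the second is $1/2$-Hölder in $w$. This proves (i).

If $M_0(w)=\{m\}$, then (15) gives $V_w=\langle m,\cdot\rangle$. Let $\delta:=\|w-w'\|^{1/2}>0$. By (14), the function $V_{w'}-\langle m,\cdot\rangle+\delta\|\cdot\|^2$ has a minimizer $\pi_0$ with $\|\pi_0\|\le C$. Then $m-2\delta\pi_0\in\widehat\partial V_{w'}(\pi_0)\subset M_0(w')$, which proves (ii). $\triangle$

For polyhedral operators, the quantifiers in the theorem of Ref. 1 can be interchanged. In the case of normal cone mappings to polyhedra, this can also be read from the formulas of Ref. 14.

**Proposition 3.3 (a common multiplier for polyhedral type).** *If (1) is of polyhedral type, then every solution of (4) at one point of $\operatorname{ri}K$ solves (4) at all points of $K$.*

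**Proof.** Near the origin, $\operatorname{gph}A-(0,w)$ coincides with a closed cone $T_w$, and only finitely many such cones occur. By (10) and scaling, $w\mapsto\operatorname{dist}(d;T_w)$ is continuous on $\operatorname{ri}K$ for each $d$. It takes finitely many values on a connected set, so it is constant.

Thus $N((0,w);\operatorname{gph}A)=N(0;T_w)$ is constant on $\operatorname{ri}K$, and the same holds for $B$. By (8), the solution set of (4) is constant on $\operatorname{ri}K$. The closed graph property extends each solution to all of $K$. $\triangle$

**Theorem 3.4 (regularity of weight functions).** *Let (1) be of monotone type and nondegenerate at $\bar w\in\operatorname{ri}K$. Then the weight function is monotonically dominated near $\bar w$. If (1) is of subdifferential type, the weight function is DC near $\bar w$.*

**Proof.** The graph of $G$ is the preimage of $\operatorname{gph}A$ under a $C^1$ submersion, so $\operatorname{gph}A$ is a $C^1$ submanifold around $(0,\bar w)$. The graph of $J_A$ is its image under a linear isomorphism. Since $J_A$ is Lipschitzian, it is $C^1$ around $\bar w$. Likewise, $J_B$ is $C^1$ around $-\bar w$.

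Put $R_A(w):=\nabla J_A(w)$ and $R_B(w):=\nabla J_B(-w)$. The normal cone inclusions in (8) become
$$R_A(w)^*a^*=(I-R_A(w))^*w^*,\qquad R_B(w)^*b^*=(I-R_B(w))^*w^*.$$
Together with the equation in (4) and $\langle e,z^*\rangle=1$, they form a linear system in $(z^*,w^*,a^*,b^*)$ whose matrix is affine in $(R_A,R_B)$.

This system has exactly one solution with $z^*\ge0$, and that solution has $z^*\in\Delta_+$. Hence the matrix has full column rank. By the normal equations, the solution is locally a $C^\infty$ function of $(R_A,R_B)$. Such functions locally preserve (6), since they are locally Lipschitzian. They also locally preserve the DC property, by Hartman's composition theorem (Ref. 15). It remains to examine $R_A$; the argument for $R_B$ is the same up to signs.

For $p\in W$ and $w\in\operatorname{ri}K$, the sequence $k^2PJ_A(w+p/k)$ is bounded by (9). Let $\sigma_p(w)$ be its limit along a fixed free ultrafilter on $\mathbb N$. Since $J_A=0$ on $K$, (9) gives, for $w,w'$ near $\bar w$,
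$$\|R_A(w)p-R_A(w')p\|^2\le\langle\sigma_p(w)-\sigma_p(w'),w-w'\rangle.$$
Summing over an orthonormal basis shows that $R_A$ is monotonically dominated.

If $A=\partial\psi$, then $J_A=\nabla h$, where $h$ is the convex conjugate of $\psi+\frac12\|\cdot\|^2$. Every point of $K$ minimizes $h$. Therefore
$$\langle R_A(w)p,p\rangle=\lim_{\tau\downarrow0}2\tau^{-2}\big(h(w+\tau p)-\min h\big)$$
is convex in $w\in K$ near $\bar w$. Since $R_A(w)$ is symmetric, polarization shows that its entries are DC. $\triangle$

## 4 A Model MOEC with Prescribed Weights

We turn to the converse statements. Let $K_0\subset\mathbb R^k$ be compact and convex with nonempty interior, and let $\mathcal O$ be an open neighborhood of it. Let $n\ge2$ and $U:=e^\perp\times\mathbb R^n$, with elements $u=(\xi,\eta)$.

Given continuous mappings $S\colon\mathcal O\times U\to\mathbb R^k$ and $H=(H_1,H_2)\colon\mathcal O\times U\to U$ that vanish for $u=0$, define
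$$A(s,u):=\{(w,H(w,u))\mid w\in K_0,\ s\in S(w,u)+N(w;K_0)\}.\tag{16}$$
*If $(S,H)$ is monotone on $K_0\times U$, then $A$ is maximal monotone.* Indeed, $(S,H)+N(\cdot;K_0\times U)$ is maximal monotone by (T5). Interchanging the coordinates $s$ and $w$ in its graph leaves the monotonicity inequality unchanged.

Let $X:=\mathbb R^k\times e^\perp$, $Y=W:=\mathbb R^k\times e^\perp\times\mathbb R^n$, and $\Omega:=X\times Y$. For $\iota\in\{0,1\}$ consider problem (1) at $\bar t=0$ with
$$\begin{gathered}f(x,y):=y_3,\qquad G(x,y):=A(x_1+y_1,\ x_2+\iota y_2,\ y_3),\\ Q(x,y):=N(y;\Xi),\qquad\Xi:=\{0\}\times\{0\}\times\mathbb R^n.\end{gathered}\tag{17}$$
Its set of splittings is $K_0\times\{0\}$, which we identify with $K_0$.

**Lemma 4.1 (multipliers of the model).** *Let $S$ and $H$ be $C^1$.*

*(i) Suppose that $\nabla_uH_2(w,0)u=\rho(w)\eta-R(w)\xi$ for $w\in K_0$, with $\rho(w)>0$ and $R(w)$ linear. Then the qualification condition holds on $K_0$. Each element of $M(w)$ is determined by its weight, and the weights that occur are exactly the $z^*\in\Delta$ with $R(w)^*z^*=0$.*

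*(ii) Suppose that on $K_0\times U$*
$$H_2(w,u)=\rho(w,u)\eta-\xi+\langle\hat\zeta(w,u),\xi\rangle e,\tag{18}$$
*where $\rho>0$ and $\hat\zeta$ are continuous, and $\hat\zeta$ takes values in a compact subset of $\Delta_+$. Then the origin is globally Pareto optimal. For every $w\in K_0$, the qualification condition holds and $M(w)$ is a singleton with weight $\hat\zeta(w,0)$. At every $w\in\operatorname{int}K_0$, the problem is nondegenerate and satisfies the growth condition.*

**Proof.** (i) Put $u=(x_2+\iota y_2,y_3)$. The graph of $G$ is the preimage of $\operatorname{gph}N(\cdot;K_0)\times\{0\}$ under the submersion
$$(x,y,w,h)\mapsto(w,\ x_1+y_1-S(w,u),\ h-H(w,u)).$$
The derivatives of $S$ and $H$ in $w$ vanish at $u=0$. By (T1), the coderivative inclusion for $G$ in (4) means that
$$w^*=(-\alpha,h^*),\qquad t_G^*=\big((\beta,\xi^*),(\beta,\iota\xi^*,\eta^*)\big),$$
$$(\xi^*,\eta^*)=\nabla_uH(w,0)^*h^*-\nabla_uS(w,0)^*\beta,$$
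where $h^*=(h_1^*,h_2^*)\in U$ and $(\alpha,\beta)$ is normal to $\operatorname{gph}N(\cdot;K_0)$ at $(w,0)$.

Since $\operatorname{gph}Q=X\times\Xi\times\Xi^\perp$, the inclusion for $Q$ means that $w^*\in\Xi$ and $t_Q^*\in\{0\}\times\Xi^\perp$. Thus $\alpha=0$ and $h_1^*=0$. The $x_1$, $x_2$, and $y_3$ components of the equation in (4) now read
$$\beta=0,\qquad R(w)^*h_2^*=0,\qquad z^*+\rho(w)h_2^*=0.$$
The remaining components give $t_Q^*=0$. This proves (i).

(ii) Part (i) applies with $R(w)\xi=\xi-\langle\hat\zeta(w,0),\xi\rangle e$. For $z^*\in\Delta$ we have $R(w)^*z^*=z^*-\hat\zeta(w,0)$, which identifies $M(w)$.

A feasible point with splitting $(w,H(w,u))$ satisfies $y_1=0$, $y_2=0$, $u=(x_2,y_3)$, and $H_2(w,u)=0$. Taking inner products of (18) with $\hat\zeta$ and with $\xi$ gives
$$\langle\hat\zeta(w,u),\eta\rangle=0,\qquad\|\xi\|\le\rho(w,u)\|\eta\|.$$
Let $\mu>0$ bound the components of $\hat\zeta$ from below. The first relation implies $\max_j\eta_j\ge\mu\max_j|\eta_j|$. Since $f=\eta$, the origin is globally Pareto optimal.

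Near an interior splitting we also have $x_1=S(w,u)=O(\|u\|)$ and $H(w,u)=O(\|u\|)$, so (7) holds. Finally, $\operatorname{gph}N(\cdot;K_0)$ coincides there with a subspace. Hence $\operatorname{gph}G$ is locally a $C^1$ submanifold, and the problem is nondegenerate. $\triangle$

We say that a problem of the form (17) *realizes* $\zeta$ on $K_0$ if all the conclusions of Lemma 4.1(ii) hold with weight $\zeta(w)$. To realize rough functions by smooth graphs, we mollify in $w$ at a scale that shrinks slowly with $u$.

Fix $\varepsilon_0\in(0,1]$ and put $K_1:=K_0+2\varepsilon_0\mathbb B$ and $\mathcal O:=\operatorname{int}(K_0+\varepsilon_0\mathbb B)$. Let $\nu$ be a smooth probability density supported in the unit ball of $\mathbb R^k$. For $u\ne0$ define
$$\varepsilon=\varepsilon(u):=\varepsilon_0\Big(\frac{\|u\|}{1+\|u\|}\Big)^{1/8},\qquad\mathcal K(w',w,u):=\varepsilon^{-k}\nu\Big(\frac{w'-w}{\varepsilon}\Big).$$
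Since $\|\nabla^j\varepsilon\|\le C\varepsilon\|u\|^{-j}$ for $j\le2$, we have
$$\int\|\nabla_w^i\nabla_u^j\mathcal K\|\,dw'\le C\varepsilon^{-i}\|u\|^{-j},\qquad i+j\le2.\tag{19}$$

For a bounded measurable function $h$ on $K_1$ and $w\in\mathcal O$, put
$$\hat h(w,u):=\int h(w')\mathcal K(w',w,u)\,dw'\quad(u\ne0),\qquad\hat h(w,0):=h(w).$$
Let $\omega_h(\varepsilon):=\sup\{\|h(w)-h(w')\|\mid\|w-w'\|\le\varepsilon\}$. The derivatives of $\mathcal K$ have zero integral, so for $u\ne0$
$$\|\nabla_w^i\nabla_u^j\hat h\|\le C\omega_h(\varepsilon)\varepsilon^{-i}\|u\|^{-j},\qquad1\le i+j\le2.\tag{20}$$

Let $q(u)$ be a homogeneous polynomial of degree $l\in\{1,2\}$. Since $\|u\|/\varepsilon\to0$ as $u\to0$, the Leibniz rule and (20) show that the relevant derivatives of $\hat hq$ extend continuously across $u=0$. This gives two facts.

**(S1)** If $h$ is continuous, then $\hat h$ is continuous, $\hat hq$ is $C^l$ on $\mathcal O\times U$, and $\nabla_u^l(\hat hq)$ is bounded.

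**(S2)** If $h$ is merely bounded and $l=2$, then $\hat hq$ is $C^1$ and $\|\nabla_u(\hat hq)\|\le C\|u\|$.

In the next two sections, $\zeta$ maps an open convex set containing $K_0$ into $\Delta_+$, and $\varepsilon_0$ is so small that this set contains $K_1$. The constants $C$ do not depend on the parameters $\Lambda$ and $\Gamma$ used there.

## 5 Prescribed Weights for Set-Valued Variational Inequalities

**Theorem 5.1 (realization of monotonically dominated weights).** *If $\zeta$ is monotonically dominated, then it is realized on $K_0$ by a problem (17) with $\iota=1$ and a maximal monotone operator $A$. In particular, this problem is of monotone type.*

**Proof.** The mapping $\sigma$ in (6) is monotone. By (T5) it is bounded and measurable on $K_1$, and then (6) makes $\zeta$ continuous there. Define
$$S(w,u):=\|u\|^2(\hat\sigma(w,u)+w),\qquad H(w,u):=\Lambda u+\big(0,\ \langle\hat\zeta(w,u),\xi\rangle e-\xi\big).$$
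These mappings are $C^1$ by (S1) and (S2), and (18) holds with $\rho=\Lambda$. By Lemma 4.1, it remains to show that $(S,H)$ is monotone for large $\Lambda$.

By Jensen's inequality, (6) holds for $\hat\zeta(\cdot,u)$ and $\hat\sigma(\cdot,u)$. For $u\ne0$ and any direction $(\dot w,\dot u)$, it follows that
$$\alpha^2\le\langle\nabla_w\hat\sigma\,\dot w,\dot w\rangle,\qquad\text{where }\alpha:=\|\nabla_w\hat\zeta\,\dot w\|.$$
The four blocks of the Jacobian of $(S,H)$ therefore satisfy
$$\langle\nabla_wS\,\dot w,\dot w\rangle\ge\|u\|^2(\alpha^2+\|\dot w\|^2),\qquad|\langle\nabla_uS\,\dot u,\dot w\rangle|\le C\|u\|\,\|\dot w\|\,\|\dot u\|,$$
$$|\langle\nabla_wH\,\dot w,\dot u\rangle|\le C\|u\|\,\alpha\,\|\dot u\|,\qquad\langle\nabla_uH\,\dot u,\dot u\rangle\ge(\Lambda-C)\|\dot u\|^2.$$
Completing squares shows that the quadratic form of the Jacobian is at least $(\Lambda-C-C^2/2)\|\dot u\|^2$. This is nonnegative for large $\Lambda$, and by continuity the same holds at $u=0$. Hence $(S,H)$ is monotone on the convex set $K_0\times U$. $\triangle$

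## 6 Prescribed Weights in Bilevel Programming

Let $\Phi$ be $C^1$ on $\mathcal O\times U$, and suppose that on $K_0\times U$ it is concave in $w$ and convex in $u$. Consider the finite convex function
$$\psi(s,u):=\max_{w\in K_0}\{\langle w,s\rangle+\Phi(w,u)\}.\tag{21}$$
*Then $\partial\psi$ is the operator (16) with $S=-\nabla_w\Phi$ and $H=\nabla_u\Phi$.* Indeed, the inclusion in (16) says that $w$ is a maximizer in (21), so $A\subset\partial\psi$. The mapping $(-\nabla_w\Phi,\nabla_u\Phi)$ is monotone, so $A$ is maximal monotone and equality holds.

**Theorem 6.1 (realization of weights by bilevel programs).**

*(i) If $\zeta$ is DC, then it is realized on $K_0$ by a bilevel program (2) of subdifferential type.*

*(ii) If $\zeta$ is merely continuous, then it is realized on $K_0$ by a bilevel program (2).*

*In both cases the objectives are linear, $\varphi$ is finite and jointly convex in $(x,y)$, and the lower-level problem has a unique solution for every $x$.*

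**Proof.** Both constructions use the coupling term
$$\chi(w,u):=\langle\hat\zeta(w,u),\xi\rangle\langle e,\eta\rangle-\langle\xi,\eta\rangle.$$
By (S1), $\chi$ is $C^2$ and $\nabla_u^2\chi$ is bounded. Since $\hat\zeta$ depends on $u$ only through $r:=\|u\|$, we have
$$\nabla_\eta\chi=\rho_0\eta-\xi+\langle\hat\zeta,\xi\rangle e,\qquad\rho_0:=r^{-1}\langle\partial_r\hat\zeta,\xi\rangle\langle e,\eta\rangle.\tag{22}$$
By (20), $\rho_0$ is bounded and extends continuously by zero to $u=0$.

(i) Write each $\zeta_j$ as a difference of two convex functions, and let $\theta$ be the sum of all these convex functions. Then $\theta$ and all $\theta\pm\zeta_j$ are convex. Put
$$\Phi(w,u):=(\Lambda-n\hat\theta(w,u))\|u\|^2+\chi(w,u).$$
The coefficients $c_j:=\xi_j\langle e,\eta\rangle$ satisfy $\sum_j|c_j|\le n\|u\|^2$. Hence $n\|u\|^2\theta-\sum_jc_j\zeta_j$ is convex, and so is its mollification. Thus $\Phi$ is concave in $w$.

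By (S1), $\Phi$ is $C^2$, and for large $\Lambda$ it is strongly convex in $u$, uniformly in $w$. By (22), $H_2=\nabla_\eta\Phi$ has the form (18) with
$$\rho=2\Lambda-2n\hat\theta-nr\,\partial_r\hat\theta+\rho_0.$$
By (20), this function is continuous, and it is positive for large $\Lambda$. With $\psi$ from (21), take
$$\varphi(x,y):=\psi(x_1+y_1,\ x_2+y_2,\ y_3).$$
Then (2) is the constraint of (17) with $\iota=1$ and $A=\partial\psi$, and Lemma 4.1 applies.

(ii) Put
$$\Phi(w,u):=(\Lambda-\Gamma\|w\|^2)\big(\|u\|^2+\|\xi\|^{3/2}\big)+\chi(w,u).$$
We have $\varepsilon^{-4}\le C(1+r^{-1/2})$ and $r\ge\|\xi\|$. Therefore (20) gives
$$\|\nabla_w^2\chi\|\le C\varepsilon^{-2}\|\xi\|\,\|\eta\|\le C\big(\|\eta\|^2+\varepsilon^{-4}\|\xi\|^2\big)\le C\big(\|u\|^2+\|\xi\|^{3/2}\big).$$
Choose $\Gamma$ so large that $\Phi$ is concave in $w$. Then choose $\Lambda$ so large that $\Phi$ is uniformly strongly convex in $u$ and
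$$\rho:=2(\Lambda-\Gamma\|w\|^2)+\rho_0>0.$$
The function $\Phi$ is $C^1$. So are $S:=-\nabla_w\Phi$ and $H:=(0,\nabla_\eta\Phi)$, because neither involves a derivative of $\|\xi\|^{3/2}$. By (22), relation (18) holds. Take the jointly convex function
$$\varphi(x,y):=\psi(x_1+y_1,\ x_2,\ y_3).$$
The formula for $\partial\psi$, applied with $\xi$ fixed, shows that $\partial_y\varphi$ is the mapping $G$ of (17) with $\iota=0$. Lemma 4.1 applies again.

In both cases $\varphi(x,\cdot)$ is strongly convex on $\Xi$, so the lower-level solution exists and is unique. $\triangle$

In the next statement, the affine hull of $K$ is identified isometrically with $\mathbb R^k$.

**Corollary 6.2 (exact classes of weight functions).** *Let $n\ge2$, and let $\zeta$ map a neighborhood of $\bar w\in\mathbb R^k$ into $\Delta_+$. Then $\zeta$ coincides near $\bar w$ with the weight function of a problem that is nondegenerate at $\bar w\in\operatorname{ri}K$ and is*

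*(i) a bilevel program (2) with finite jointly convex $\varphi$, if and only if $\zeta$ is continuous near $\bar w$;*

*(ii) of monotone type, if and only if $\zeta$ is monotonically dominated near $\bar w$;*

*(iii) of subdifferential type, if and only if $\zeta$ is DC near $\bar w$;*

*(iv) of polyhedral type, if and only if $\zeta$ is constant near $\bar w$.*

*The four classes are unchanged if one also requires linear objectives, global Pareto optimality, and the growth condition at $\bar w$.*

**Proof.** Necessity follows from the discussion after Definition 2.1, Theorem 3.4, and Proposition 3.3. For sufficiency, let $K_0$ be a small cube centered at $\bar w$. Theorems 5.1 and 6.1 give (i)–(iii).

For (iv), take $\iota=1$, $S=0$, and $H(w,u)=\Lambda u+(0,\langle\zeta,\xi\rangle e-\xi)$. For large $\Lambda$, the operator (16) is polyhedral and maximal monotone, and Lemma 4.1 applies. $\triangle$

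## 7 Illustrative Examples

The first example shows that Proposition 3.3 already fails for a maximum of two convex quadratic functions.

**Example 7.1 (no two splittings share a weight).** Let $n=2$, $K_0=[1/4,3/4]$, $\zeta(w)=(w,1-w)$, and
$$\Phi(w,u):=2\|u\|^2+\langle\zeta(w),\xi\rangle\langle e,\eta\rangle-\langle\xi,\eta\rangle.$$
This function is affine in $w$ and is a positive definite quadratic form in $u$. Thus $\psi$ in (21) is the maximum of two convex quadratic functions. Lemma 4.1(ii) applies with $\iota=1$ and $\hat\zeta(w,u)=\zeta(w)$. The origin is globally Pareto optimal, and the only weight at $w$ is $(w,1-w)$.

**Example 7.2 (the growth condition cannot be dropped).** Let $n=2$ and $K_0=[-1,1]$, and fix distinct $\zeta^+,\zeta^-\in\Delta_+$. Put
$$R(w)\xi:=|w|^3\big(\xi-\langle\zeta^\pm,\xi\rangle e\big)\quad\text{for }\pm w\ge0,$$
$$\Phi(w,u):=(\Lambda-\Gamma w^2)\|u\|^2-\langle R(w)\xi,\eta\rangle.$$
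The function $\Phi$ is $C^2$. Choosing first $\Gamma$ and then $\Lambda>\Gamma$ large makes it concave in $w$ and convex in $u$ on $K_0\times U$. Then (17), with $\iota=1$ and $A=\partial\psi$, is a bilevel program of subdifferential type.

Each feasible point satisfies $2(\Lambda-\Gamma w^2)\eta=R(w)\xi$ for some $w\in K_0$. Its objective vector is therefore orthogonal to $\zeta^+$ or to $\zeta^-$, so the origin is globally Pareto optimal. By Lemma 4.1(i), the qualification condition holds on $K_0$, and the only weight is $\zeta^\pm$ for $\pm w>0$. Hence $\operatorname{co}M$ has no selection that is continuous at the relative interior splitting $0$.

The last example shows that the modulus in Theorem 3.2 is optimal even for bilevel programs of subdifferential type. It also shows that the DC conclusion of Theorem 3.4 fails without smoothness of the graphs.

**Example 7.3 (the square root is optimal).** Let $K_0=[-1/2,1/2]^2$ and $\varepsilon_0=1/4$, and now let $u=(\xi,\eta)\in\mathbb R^2$. Define
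$$\Theta(w,u):=\sqrt{w_1^2\xi^4+(w_2\xi+\eta)^4},\qquad\gamma(w):=\frac{2w_2^3}{\sqrt{w_1^2+w_2^4}},\qquad\gamma(0):=0.$$
The function $\gamma$ is continuous, $|\gamma|\le2$ on $K_1$, and $\partial_\eta\Theta(w,\xi,0)=\gamma(w)\xi$.

*Construction.* The function $\Theta$ is convex in $w$, being the Euclidean norm of two nonnegative convex functions. It is also the squared $\ell^4$ norm of $(|w_1|^{1/2}\xi,\ w_2\xi+\eta)$. Hence
$$\|\nabla_u^j\Theta\|\le C\|u\|^{2-j}\quad\text{for }j\le2,\ u\ne0,\ w\in K_1,\ w_1\ne0.$$
Put $\hat\Theta(w,u):=\int\Theta(w',u)\mathcal K(w',w,u)\,dw'$ and $\hat\Theta(w,0):=0$. By (19),
$$\|\nabla_w^i\nabla_u^j\hat\Theta\|\le C\varepsilon^{-i}\|u\|^{2-j},\qquad i+j\le2,\quad u\ne0.$$
Thus $\hat\Theta$ has a locally Lipschitzian gradient that vanishes for $u=0$. Moreover, $\nabla_u\hat\Theta(w,\cdot)$ has a global Lipschitz constant $C_0$ independent of $w$. With $\Gamma:=C_0+1$, the function
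$$\Phi(w,u):=\Gamma\|u\|^2+\tfrac12\Gamma\eta|\eta|-\hat\Theta(w,u)$$
is concave in $w$ and strongly convex in $u$.

Define $\psi$ by (21). On $X=Y=\mathbb R^2\times\mathbb R\times\mathbb R$ consider the bilevel program with $\Omega=X\times Y$, $\Xi=\{0\}\times\{0\}\times\mathbb R$, and
$$\varphi(x,y):=\psi(x_1+y_1,\ x_2+y_2,\ y_3)-x_3y_3,$$
$$f(x,y):=(x_3-2\Gamma y_3)(1,1)+3x_2(1,-1).$$
It is of subdifferential type, with $A=\partial\psi$ given by (16) and $g=(0,0,-x_3)$. Its set of splittings at the origin is $K_0\times\{0\}$.

*Optimality and growth.* Put
$$\ell:=\partial_\eta\Phi-2\Gamma\eta=\Gamma|\eta|-\partial_\eta\hat\Theta.$$
Since $\partial_\eta\mathcal K=0$ when $\eta=0$ and $\xi\ne0$, we have
$$\ell(w,\xi,0)=-\hat\gamma(w,(\xi,0))\,\xi,\qquad\ell(w,u)\ge\ell(w,\xi,0)+|\eta|\ge|\eta|-2|\xi|.\tag{23}$$
A feasible point has $y_1=0$, $y_2=0$, $u=(x_2,y_3)$, and $x_3=\partial_\eta\Phi(w,u)$, where $(w,\partial_\xi\Phi(w,u),0)$ is its splitting. Therefore
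$$\max\{f_1,f_2\}=\ell(w,u)+3|\xi|\ge|\xi|+|\eta|.$$
Since $f=0$ when $u=0$, the origin is globally Pareto optimal. Near an interior point of $K_0$, the quantities $x_1=-\nabla_w\Phi$, $x_3$, and $\partial_\xi\Phi$ are $O(\|u\|)$. Hence the growth condition holds there.

*Multipliers.* In (8) we must have $w^*=(0,0,\lambda)$ and $b^*\in\Xi^\perp$. The equation in (4) gives
$$\lambda=z_1^*+z_2^*,\qquad a^*=\big(0,\ -3(z_1^*-z_2^*),\ 2\Gamma\lambda\big),\qquad b^*=\big(0,\ 3(z_1^*-z_2^*),\ 0\big).$$
The multiplier is thus a linear function of $z^*$. It follows that the qualification condition holds on $K_0$, and optimality gives $M(w)\ne\emptyset$.

Let $w\in\operatorname{int}K_0$ and $z^*\in\Delta$. After interchanging $s$ and $w$, the graph of $A$ is locally that of the Lipschitzian mapping $(-\nabla_w\Phi,\nabla_u\Phi)$. By (T4), the inclusion for $A$ in (8) becomes
$$\big(0,\ -3(z_1^*-z_2^*),\ 0\big)\in\partial\ell(w,0).\tag{24}$$
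Because $\Gamma=C_0+1$, every Fréchet subgradient of $\ell$ at a point with $\eta\ne0$ has an $\eta$-component of absolute value at least $1$. The vector in (24) is therefore a limit of Fréchet subgradients at points with $\eta=0$. By (23) and (S1), their $\xi$-components tend to $-\gamma(w)$. Consequently $M(w)$ is a singleton, with
$$z_1^*(w)=\tfrac12+\tfrac16\gamma(w).$$

For small $s>0$, the splittings $w=(0,s)$ and $w'=(s^2,s)$ satisfy
$$|z_1^*(w)-z_1^*(w')|=\frac{2-\sqrt2}{6}\,\|w-w'\|^{1/2}.$$
Both tend to the relative interior splitting $0$, at which all the assumptions of Theorem 3.2 hold. Thus neither estimate of that theorem can be improved to $o(\|w-w'\|^{1/2})$.

We leave open whether the convex hull in Theorem 3.2(i) can be omitted when the multipliers are not unique.
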